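# Waiting to Stop: Mean Field Optimal Stopping at Exponential Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field optimal stopping (MFOS) is the large-population limit of cooperative multi-agent optimal stopping (MAOS) at a fixed horizon. We study the limit when the horizon $T_N$ grows with the number $N$ of agents. We work in discrete time and finite space, with time-homogeneous interacting dynamics on a fixed primitive graph and no common noise.

The relevant parameter is $c=\lim N^{-1}\log T_N$. The limit is MFOS with one additional move: the running agents may jump to any distribution whose free energy is below $c$. We prove this for all centralized policies, and also for synchronous ones, whenever the uncontrolled dynamics have countably many recurrence classes. It holds for all but countably many $c$ above an explicit threshold. The threshold is zero for contracting dynamics. For independent motions the result holds at every $c$.

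We also treat metastable dynamics at every finite $c$, in the iterated limit where the number of stopping dates tends to infinity after $N$. This requires a positive Lipschitz kernel whose recurrent states are finitely many fixed points, with outgoing orbits of finite length. As an application, we compute the exponential time scale on which synchronous stopping can shape independently moving agents into a given distribution.

## 1. Introduction

In multi-agent optimal stopping, a planner chooses when to stop each of $N$ interacting processes so as to minimize a common cost. Magnino, Zhu and Laurière [1] formulated this problem in discrete time and finite space. They proved that its mean field version gives policies that are $O(N^{-1/2})$-optimal among symmetric Lipschitz policies. They also distinguished asynchronous stopping, where the stopping probability depends on the agent's state, from synchronous stopping, where it does not. They left the analysis of these classes open.

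The constant in their bound can grow exponentially with the horizon. Long horizons are natural here, because their model charges nothing for waiting. They also change the problem. A patient planner can wait for a rare configuration, stop some agents, and so preserve part of it forever. Fewer agents are then running, which makes further rare configurations easier to obtain. The mean field model has no fluctuations and misses this mechanism.

**Contributions.**

- *The long-horizon limit.* We define a deterministic problem with value $W_c$. For dynamics with countably many recurrence classes, it is the limit of the $N$-agent value for all but countably many $c$ above a threshold $c_0$ (Theorem 3.1). Several attractors, cycles and chaotic sets are allowed.
- *The range of validity of MFOS.* For contracting dynamics, $c_0=0$ and MFOS is the limit at all subexponential horizons. For independent motions, $W_{(\log T)/N}$ approximates the value however $N$ and $T$ tend to infinity (Theorem 3.2).
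- *Metastability.* For the dynamics of Assumption 4.1, we find the limit at every finite $c$ when the number of stopping dates tends to infinity after $N$ (Theorem 4.2). Neither hyperbolicity nor distinct barrier heights are required.
- *The two stopping classes.* For independent agents started at equilibrium, we determine which distributions synchronous stopping can form in time $e^{cN}$ (Proposition 5.1).

**Related works.** Talbi, Touzi and Zhang [2] proved convergence of the finite-population problem in continuous time. Recent convergence results for stopping include [3, 4], and rates for mean field control are given in [5, 6]. These works keep the horizon fixed.

Uncontrolled systems at exponential times are the subject of Freidlin–Wentzell theory [7], developed in discrete time by Kifer [8] and for finite-state mean field systems in [9, 10]. Quasipotentials and recurrence classes come from that theory. Balance equations for the exponent of an invariant measure appear in Puhalskii [11]. Proposition 2.3 is a variant of these results. We prove it because we need estimates that remain valid while a planner adaptively perturbs the chain.

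Control of small-noise systems has been studied with an ergodic cost in [12], and steering by small interventions near unstable states is familiar from [13]. To our knowledge, the limit problems below and the convergence theorems for them are new.

## 2. Model

Let $\mathcal X$ be finite and $\Delta=\mathcal P(\mathcal X)$. We write $|a|$ for the mass of a measure, $\|\cdot\|$ for the $\ell^1$ norm, and $H$ for relative entropy.

### 2.1 Finite agent model

**Dynamics.** The agents start independently with law $\mu_0$ and carry mass $1/N$ each. At time $n$, let $a_n$ and $s_n$ be the empirical measures of running and stopped agents, and let $\mu_n=a_n+s_n$. The planner stops a set of agents, with empirical measure $h_n\le a_n$. The other running agents then move independently with transition matrix $P^{\mu_n}$. Everyone still running at time $T$ stops.

**Objective function.** The value is
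$$V_{N,T}=\inf\ \mathbb E\Big[\sum_{n=0}^T\langle h_n,\Phi(\cdot,\mu_n)\rangle+g(\mu_T)\Big].$$
In the *asynchronous* class, the planner may stop any set of agents, using the whole history and extra randomness. In the *synchronous* class, the planner uses the same information to announce a number $p_n$, and each running agent stops independently with probability $p_n$. Unless a class is named, statements apply to each class separately.

**Assumption 2.1.** The maps $P^\mu$, $\Phi(x,\mu)$ and $g(\mu)$ are continuous in $\mu$. There are $E\subset\mathcal X^2$, $\kappa>0$ and $r\ge1$ such that $P^\mu\ge\kappa$ on $E$, $P^\mu=0$ off $E$, and any two states are joined by an $E$-path of exactly $r$ steps.

**Motivating example.** Each running agent tosses a fair coin at every date. An agent who stops pays the current fraction of heads in the population. In asynchronous MFOS, it is best to stop tails in small batches, and the value tends to $1/4$ as $T\to\infty$. When a mass $\alpha$ is running, however, the $N$-agent planner can wait for a toss with unusually few heads. At horizon $e^{cN}$ the limit is
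$$W_c=\int_0^1\alpha\,\ell(c/\alpha)\,d\alpha,\qquad \ell(u)=\min\{q(\text{heads}):H(q\,|\,\text{uniform})\le u\}.\tag{1}$$
This is below $1/4$ for every $c>0$ (Appendix E).

### 2.2 Mean field model

A state is a pair $\nu=(a,s)$ of measures of total mass one. Put $\alpha=1-|s|$ and, if $\alpha>0$, call $q=a/\alpha$ the *running law*. A *step* with $p\in[0,1]^{\mathcal X}$ is the move
$$(a,s)\longmapsto\big((a-pa)P^{a+s},\ s+pa\big),\qquad\text{at cost }\langle pa,\Phi(\cdot,a+s)\rangle .$$
Here $pa$ is the pointwise product, and $p$ must be constant in the synchronous class.

A *plan* is a finite sequence of moves that starts at $(\mu_0,0)$ and ends with $a=0$. Its cost includes the final term $g(s)$. Let $W_0$ be the infimum over plans made of steps. This is the limit of the MFOS value as $T\to\infty$.

### 2.3 Mean field model with jumps

Fix $s$ with $|s|<1$. If nobody else stops, the mean field running law evolves by $f_s(q)=qP^{s+\alpha q}$. In the $N$-agent system it is a Markov chain, which we call the *frozen chain*. Denote its stationary law by $m_s^N$.

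For a law $\xi$ on $E$-paths $(x_0,\dots,x_r)$, let $\xi_k$ be its marginals. Define
$$I_s(q,y)=\alpha\min_{\xi_0=q,\ \xi_r=y}H\big(\xi\,\big|\,q\otimes P^{s+\alpha\xi_0}\otimes\cdots\otimes P^{s+\alpha\xi_{r-1}}\big),$$
$$Q_s(q,y)=\inf\Big\{\sum_{i<k}I_s(q_i,q_{i+1}):k\ge1,\ q_0=q,\ q_k=y\Big\}.$$
The *recurrent set* is $\mathcal R_s=\{z:Q_s(z,z)=0\}$. Two of its points lie in the same *class* if $Q_s(z,z')=Q_s(z',z)=0$.

**Assumption 2.2.** For each $s$ with $|s|<1$, there are at most countably many classes.

The classical Freidlin–Wentzell hypothesis asks for finitely many. Here the classes may also change with $s$ in any way.

A *cut* is a partition $(A,A')$ of $\mathcal R_s$ into two nonempty compact sets. For a continuous function $U$, put
$$\varphi_U(A,A')=\min_{z\in A,\,z'\in A'}\{U(z)+Q_s(z,z')\}.$$

**Proposition 2.3 (Free energy).** *Under Assumptions 2.1 and 2.2, there is a unique continuous $U=U_s$ on $\Delta$ such that*
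$$\min U=0,\qquad U(y)=\min_{z\in\mathcal R_s}\{U(z)+Q_s(z,y)\},\qquad \varphi_U(A,A')=\varphi_U(A',A)\ \text{ for all cuts}.\tag{2}$$
*It is jointly continuous in $(s,y)$ and at most $r\log(1/\kappa)$. For each $\varepsilon>0$, uniformly over $N$-agent states with $|s|\le1-\varepsilon$, we have $m^N_s(y)=e^{-NU_s(y)+o(N)}$.*

A *jump at level $c$* replaces the running law by any $y$ with $U_s(y)<c$. It costs nothing and leaves $s$ unchanged. Let $W_c$ be the infimum over plans made of steps and such jumps. It is nonincreasing in $c$ and constant for $c>r\log(1/\kappa)$. We write $W_{c+}$ for its right limit, with $W_{\infty+}=W_\infty$. Finally, set
$$c_0=\sup_{|s|<1}\ \max_{z\in\mathcal R_s}U_s(z).$$
If every $\mathcal R_s$ is a single class, then $c_0=0$.

## 3. The long-horizon limit of the finite agent model

From now on, $T_N\to\infty$ and $N^{-1}\log T_N\to c\in[0,\infty]$.

**Theorem 3.1 (Limit at exponential horizons).** *Under Assumptions 2.1 and 2.2,*
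$$\liminf_N V_{N,T_N}\ge W_{c+}\ \text{ if }c\ge c_0,\qquad \limsup_N V_{N,T_N}\le W_c\ \text{ if }c>c_0\text{ or }c=0 .$$
*In particular, $V_{N,T_N}\to W_c$ for $c=\infty$ and for all $c>c_0$ outside a countable set.*

The lower bound is the harder part. The planner may intervene $N$ times, choosing among exponentially many dates, so a union bound over its choices is useless. We instead count passages across cuts. Passages in the two directions alternate under every policy, and this determines the occupation measure on the exponential scale. The proof is in Appendices A and B.

The upper bound uses only independent stopping decisions. By dynamic programming on the finite set of states $(a_n,s_n)$, the theorem therefore also holds for the feedback policies $p_n(x,\nu)$ of [1], when no uniform Lipschitz bound is imposed.

Call the dynamics *contracting* if $P^\mu$ is Lipschitz in $\mu$ and all the maps $f_s$ are $\lambda$-Lipschitz in one norm, for some $\lambda<1$.

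**Theorem 3.2 (Stable dynamics).** *Suppose Assumption 2.1 holds.*

1. *If the dynamics are contracting, then Assumption 2.2 holds, $c_0=0$ and $W_{0+}=W_0$. Hence $V_{N,T_N}\to W_0$ whenever $c=0$.*
2. *If $P$ does not depend on $\mu$ and has invariant law $\pi$, then $U_s(q)=\alpha H(q|\pi)$, the map $c\mapsto W_c$ is continuous, and*
$$V_{N,T}-W_{(\log T)/N}\longrightarrow0\qquad\text{as }\min(N,T)\to\infty .$$

The costs may still depend on $\mu$ in part 2. By (1), the condition $c=0$ in part 1 cannot be weakened.

## 4. Metastable dynamics

For $c\le c_0$, the population may stay in one well for the whole horizon, so the available jumps depend on where it is. In this section stopping is asynchronous.

**Assumption 4.1.** Assumption 2.1 holds with $r=1$, and $P^\mu$ is Lipschitz in $\mu$. Each $\mathcal R_s$ is a finite set of fixed points of $f_s$. Every backward orbit $(y_k)_{k\le0}$ of $f_s$ that converges to a fixed point satisfies $\sum_k\|y_k-y_{k-1}\|<\infty$.

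Given $s$, $q$ and $0<c<\infty$, let $U'$ solve (2) with $I_s$ replaced by
$$I'(y,y')=\min\{I_s(y,y'),\ c+I_s(q,y')\}.$$
Set $\Gamma^c_s(q)=(c-U'(q))^+$ and $\Gamma^0_s=0$. Appendix D shows that $\Gamma$ is well defined, and that $\Gamma^c_s(q)$ is the exponent of the expected number of visits to $q$, starting from $q$, in time $e^{cN}$.

Let $\widetilde W_c$ be the infimum over plans made of steps and of cost-free moves $q\to y$ satisfying
$$Q_s(q,y)\le\Gamma^c_s(q).\tag{3}$$
Let $V^K_{N,T}$ be the $N$-agent value when agents may be stopped on at most $K$ dates, chosen adaptively.

**Theorem 4.2 (Limit with metastability).** *Under Assumption 4.1, for every $c\in[0,\infty)$,*
$$\lim_{K\to\infty}\liminf_N V^K_{N,T_N}=\lim_{K\to\infty}\limsup_N V^K_{N,T_N}=\widetilde W_c .$$
*Moreover, $\widetilde W_0=W_0$.*

An uncontrolled population facing two equal barriers chooses between them with probabilities that the exponents do not determine. These probabilities disappear under control. If $s'$ is the stopped measure after the current decision, the next total distribution is
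$$\mu'=\mu P^\mu+s'(\mathrm{Id}-P^\mu).\tag{4}$$
The left kernel of $\mathrm{Id}-P^\mu$ is spanned by a positive vector. Thus, although $s'$ can only increase, a small increase can move $\mu'$ in any direction. This lets the planner settle ties at negligible cost.

## 5. Examples

**Example 1: Forming a target.** Let $P$ satisfy Assumption 2.1 and be independent of $\mu$. Take $\mu_0=\pi$, $\Phi=0$ and $g(\mu)=\|\mu-\rho\|_2^2$. Define
$$D_c=\Big\{\int_0^1q_\alpha\,d\alpha:\ \alpha H(q_\alpha|\pi)\le c\ \text{ for a.e. }\alpha\Big\},\qquad c^*(\rho)=\inf\{c:\rho\in D_c\}.$$

**Proposition 5.1.** *In this example, the asynchronous value tends to $0$ whenever $T_N\to\infty$. The synchronous value tends to $\inf_{\mu\in D_c}\|\mu-\rho\|_2^2$. As $\rho\to\pi$,*
$$c^*(\rho)=\big(\tfrac14+o(1)\big)H(\rho|\pi).$$

Waiting until the whole population displays $\rho$ takes time $e^{NH(\rho|\pi)+o(N)}$. Near equilibrium, gradual synchronous stopping needs about the fourth root of that time, and no synchronous policy has a smaller exponent.

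**Example 2: Rolling a die.** In Example 2 of [1], agents reroll a fair die and pay its face value, and the initial mean is $13/4$. The synchronous MFOS value is $13/4$ at every horizon. The synchronous $N$-agent limit is
$$W_c=\int_0^1\min\{13/4,\ \ell(c/\alpha)\}\,d\alpha,\qquad \ell(u)=\min\Big\{\sum_xxq(x):H(q\,|\,\text{uniform})\le u\Big\}.\tag{5}$$
It equals the asynchronous limit $1$ exactly when $c\ge\log6$.

**Example 3: Congestion.** In Example 3 of [1], with $\mu=s+\alpha q$,
$$f_s(q)(x)=\tfrac16+0.16\big(q(x)\mu(x)-\tfrac16\langle q,\mu\rangle\big).$$
This map is $0.64$-Lipschitz in $\ell^1$, so the dynamics are contracting and $c_0=0$.

**Example 4: A phase transition.** Let $\mathcal X=\{-1,1\}$ and $P^\mu(x,x')\propto\exp(\beta x'(\mu(1)-\mu(-1)))$ with $\beta>1$. Each $f_s$ is an increasing interval map with at most three fixed points, and there are three when $s=0$. Its orbits are monotone, and only its fixed points are recurrent. Both Theorem 3.1 and Theorem 4.2 apply.

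## 6. Conclusion

Under the assumptions above, the long-horizon limit of MAOS is a family of deterministic problems indexed by $c$, with MFOS at $c=0$.

**Limitations and future work.** For $c<c_0$ and unrestricted stopping dates, Theorem 4.2 gives only the upper bound $\limsup V_{N,T_N}\le\widetilde W_c$. We have not proved the matching lower bound. The countable exceptional set in Theorem 3.1 has been removed only for independent motions. We do not treat convergence rates or common noise.

## Appendix A. Processes with rare transitions

Let $I:\Delta^2\to[0,\infty)$ be continuous and vanish exactly on the graph of a map $F$. Define $Q$, $\mathcal R$, classes and cuts from $I$ as in Section 2.3, and assume there are countably many classes.

The function $Q$ is continuous and satisfies the triangle inequality. Hence every accumulation point of a forward or backward orbit of $F$ is recurrent. In particular, $\mathcal R$ is compact, and every $q$ has some $z\in\mathcal R$ with $Q(q,z)=0$.

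An *$I$-family* consists of the following, along a sequence $N\to\infty$: sets $\Delta_N\subset\Delta$ of polynomial size that become dense, and adapted $\Delta_N$-valued processes $Y$ such that
$$\mathbb P(Y_{k+1}=y\mid\mathcal F_k)=e^{-NI(Y_k,y)+o(N)}$$
uniformly in $k$, $y$ and the history. The processes need not be Markov. The following facts hold conditionally on any history, for large $N$.

**(F1)** For fixed $L$, the probability of going from $q$ to $y$ in between $1$ and $L$ steps is at most $e^{-NQ(q,y)+o(N)}$.

**(F2)** For each $\varepsilon>0$ there is $L$ such that any $q,y\in\Delta_N$ are joined by a path of at most $L$ steps that is followed with probability at least $e^{-N(Q(q,y)+\varepsilon)}$.

**(F3)** For each open $O\supset\mathcal R$ and each $B$, there is $L$ such that every path of $L$ points outside $O$ has total $I$-cost above $B$. Thus $L$ given consecutive states avoid $O$ with probability at most $e^{-NB}$.

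Fact (F1) is a union bound. For (F2), Dini's theorem shows that the minimum cost over paths of at most $L$ steps converges uniformly to $Q$. If (F3) failed, there would be arbitrarily long paths outside $O$ of bounded cost, and hence arbitrarily long ones of vanishing cost. A limit of these would be an infinite orbit outside $O$, which is impossible.

Let $N^{-1}\log n_N\to c<\infty$, and define
$$\rho_N(q)=\mathbb E\#\{k<n_N:Y_k=q\},\qquad \Lambda_N(y)=\min_{q\in\Delta_N}\{-N^{-1}\log\rho_N(q)+Q(q,y)\}.$$
The functions $\Lambda_N$ are bounded and equicontinuous. Let $\Lambda$ be a uniform limit along a subsequence. Then $\Lambda(y')\le\Lambda(y)+Q(y,y')$, so $\Lambda$ is constant on classes. Also $\min_{\mathcal R}\Lambda=-c$, because $\max\rho_N=e^{Nc+o(N)}$. Since $Q(z,z)=0$ on $\mathcal R$, for each $\varepsilon>0$ and large $N$,
$$\rho_N(q)\le e^{-N(\Lambda(z)-\varepsilon)}\quad\text{if }q\text{ is close enough to }z\in\mathcal R.\tag{6}$$
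The required distance depends only on $I$ and $\varepsilon$.

**Lemma A.1.** *For every cut, $\varphi_\Lambda(A,A')<0$ implies $\varphi_\Lambda(A',A)\le\varphi_\Lambda(A,A')$.*

*Proof.* Fix $\varepsilon>0$ and small disjoint neighborhoods $O\supset A$, $O'\supset A'$. A *passage* from $O$ to $O'$ is a time interval that starts in $O$, ends in $O'$, and avoids both in between. Let $M$ be the expected number of such passages starting before $n_N$. Define $M'$ likewise for the reverse direction. Passages alternate, so $M\le M'+1$.

By (F3), passages longer than a suitable constant contribute at most $1$ to $M'$. For the others, (6) and (F1) apply. Hence
$$M'\le1+e^{-N(\varphi_\Lambda(A',A)-\varepsilon)}.$$

Let $(z,z')$ attain $\varphi_\Lambda(A,A')$, and let $q$ attain the minimum defining $\Lambda_N(z)$. By (F2), there is a constant $L$ with the following property. After a visit to $q$, the process passes near $z$ and then near $z'$ within $L$ steps with probability at least $e^{-N(Q(q,z)+Q(z,z')+\varepsilon/2)}$.

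Each such occurrence contains a passage. A passage is counted at most $L+1$ times, and at most $L$ of the counted passages start at or after $n_N$. Therefore
$$(L+1)(M+L)\ge e^{-N(\varphi_\Lambda(A,A')+\varepsilon)}.$$
For small $\varepsilon$ the right side grows exponentially. Compare exponents and let $\varepsilon\to0$. ∎

**Lemma A.2.** *Suppose there is an $I$-family of stationary Markov chains. Then (2) has a unique continuous solution $U$. The stationary laws $m_N$ of any such family satisfy $m_N=e^{-NU+o(N)}$ uniformly. For an arbitrary $I$-family, if $c>\max_{\mathcal R}U$, then $\Lambda=U-c$ on $\mathcal R$.*

*Proof. Existence.* Take a stationary family and $n_N=\lceil e^{NB}\rceil$, with $B>2\max I$. Put $U=\Lambda+B$ and $u_N=-N^{-1}\log m_N$. Stationarity and (F2) give, uniformly,
$$u_N(y)=\min_q\{u_N(q)+I(q,y)\}+o(1),\qquad u_N(y)\le\min_q\{u_N(q)+Q(q,y)\}+o(1).$$
Since $Q\le I$, it follows that $u_N-U\to0$ along the subsequence. Also
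$$U(y)=\min_q\{U(q)+I(q,y)\},\qquad \min U=0,\qquad U\le\max I.$$
Iterating this identity backward from $y$ produces an infinite path of bounded cost. By (F3), it enters every neighborhood of $\mathcal R$, which gives the second equation in (2). The choice of $B$ makes every $\varphi_\Lambda$ negative, so Lemma A.1 gives the third.

*Height of cuts.* We claim that $\varphi_U(A,A')\le\max_{\mathcal R}U$. The nonempty closed sets
$$\{q:\min_{z\in A}Q(q,z)=0\},\qquad \{q:\min_{z\in A'}Q(q,z)=0\}$$
cover the connected set $\Delta$, so they share a point $q$.

For $z\in\mathcal R$, considering the first step of almost optimal paths shows that $Q(q,z)=0$ implies $Q(F(q),z)=0$. Thus the whole orbit of $q$ lies in both sets, and so does one of its recurrent accumulation points. Hence $Q$ vanishes on some pair crossing the cut, in one direction or the other. The third equation in (2) now proves the claim.

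*Comparison.* Let $\Lambda$ be any continuous function on $\mathcal R$ that is constant on classes, satisfies the conclusion of Lemma A.1, and has minimum $-c<-\max_{\mathcal R}U$. The function $w=\Lambda-U$ takes countably many values on $\mathcal R$, and $\min w\le-c$.

Suppose $w$ is not constant. Choose $t\notin w(\mathcal R)$ with
$$\min w<t<\min\{\max w,\ -\max_{\mathcal R}U\}.$$
Then $A=\{w<t\}$ and $A'=\{w>t\}$ form a cut, and
$$\varphi_\Lambda(A,A')<\varphi_U(A,A')+t=\varphi_U(A',A)+t<\varphi_\Lambda(A',A).$$
The middle quantity is negative, which contradicts Lemma A.1. So $w$ is constant, and comparing minima gives $w=-c$.

Finally, apply this comparison to $U'-B$, where $U'$ is another solution of (2) and $B$ is large. It gives $U'=U$. All subsequential limits therefore agree. ∎

**Lemma A.3 (Occupation estimate).** *In the setting of Lemma A.2, let $c>\max_{\mathcal R}U$ and $\varepsilon>0$. There is $L$ such that, in every $I$-family, for large $N$ and all $y\in\Delta_N$,*
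$$\mathbb E\#\{L\le k<n_N:Y_k=y\}\le e^{N(c-U(y)+\varepsilon)},\qquad \mathbb E\#\{k<2n_N:Y_k=y\}\ge e^{N(c-U(y)-\varepsilon)}.$$

*Proof.* It suffices to argue along subsequences on which $\Lambda_N$ converges. Take a small neighborhood $O$ of $\mathcal R$, and take $L$ from (F3) with $B>\max U$.

Visits to $y$ preceded by $L$ states outside $O$ contribute at most $n_Ne^{-NB}$. By (6) and (F1), the other visits contribute at most
$$\exp\Big(-N\Big(\min_{z\in\mathcal R}\{\Lambda(z)+Q(z,y)\}-\varepsilon/2\Big)\Big).$$
The minimum equals $U(y)-c$ by Lemma A.2. This proves the upper bound.

The same minimum bounds $\Lambda(y)$ from above. Applying (F2) after each visit to the point attaining $\Lambda_N(y)$ proves the lower bound. ∎

**Proof of Proposition 2.3.** Suppose $M=\alpha N$ agents run for $r$ steps from given positions. By multinomial counting, their empirical path law equals $\xi$ with probability $e^{-MH+O(\log N)}$, where $H$ is the entropy in the definition of $I_s$. This entropy is continuous in $(\xi,s)$ and at most $r\log(1/\kappa)$. There are polynomially many empirical path laws.

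Any $\xi$ can be changed by $O(t+1/M)$ into an empirical path law with prescribed empirical endpoint laws, if these lie within $t$ of its own. To do so, round $M\xi$ down and delete paths until both endpoint counts are dominated by the prescribed ones. Then join the remaining endpoints by $E$-paths. The same construction works without rounding.

It follows that $I_s(q,y)$ is jointly continuous. It also follows that, whenever $s_N\to s$ with $|s|<1$, the frozen chains observed every $r$ steps form an $I_s$-family. The function $I_s$ vanishes exactly on the graph of $f_s^r$.

Lemma A.2 now applies. Its limit is the same for every sequence $s_N\to s$, along any subsequence of $N$. A diagonal argument gives joint continuity of $U$ and the stated uniformity. ∎

## Appendix B. Proof of Theorem 3.1

### B.1 Upper bound

Fix a plan at level $c$. The planner executes its steps by independent stopping decisions. It executes a jump to $y$ by waiting until the running law equals a nearest lattice point $y_N$.

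If $c=0$, there are no jumps. Otherwise, choose a finite $c'\in(c_0,c)$ above the free energies of all the jump targets, and put $n_N=\lceil e^{Nc'}\rceil$. Suppose $s_N\to s$, and observe the frozen chain every $r$ steps.

Let $G(q,y_N)$ be the expected number of visits to $y_N$ before time $2n_N$, starting from $q$. By the strong Markov property and Lemma A.3,
$$\mathbb P_q(\text{hit }y_N\text{ before }2n_N)\ge\frac{G(q,y_N)}{G(y_N,y_N)}\ge\frac{e^{N(c'-U_s(y_N)-\varepsilon)}}{L+e^{N(c'-U_s(y_N)+\varepsilon)}}\ge e^{-3N\varepsilon}.$$
This is uniform in $q$, since the lemma applies to the worst starting points. After $\lceil e^{4N\varepsilon}\rceil$ attempts, the target has been hit with probability tending to one. For small $\varepsilon$, the time used is $o(T_N)$.

By induction on the finitely many moves and the law of large numbers, the states and the cost converge in probability to those of the plan. Costs are bounded, so $\limsup V_{N,T_N}\le W_c$.

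### B.2 Lower bound

Fix any sequence of policies and $\varepsilon>0$. Assume first that $c_0\le c<\infty$.

**Windows.** For $\delta>0$, set $\tau_0=0$ and
$$\tau_{j+1}=\min\{n>\tau_j:|s_n|-|s_{\tau_j}|>\delta\}.$$
There are at most $1+1/\delta$ windows $[\tau_j,\tau_{j+1})$.

Consider a window whose initial stopped measure $s$ has $|s|\le1-\varepsilon$. Give each running agent a copy. The copy follows the agent until the agent stops, and then keeps moving independently with $P^{\mu_n}$. Let $\tilde q_n$ be the empirical law of the copies. Once the window or the horizon ends, let the copies continue as the frozen system at $s$.

Within the window, $\|\mu_n-(s+\alpha\tilde q_n)\|\le2\delta$. So, given any history, the probability of each joint move of the copies is within a factor $e^{\pm N\omega(\delta)}$ of its frozen probability. Here $\omega(\delta)\to0$ as $\delta\to0$, by Assumption 2.1.

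**Confinement.** We claim that there are $L$ and $\delta_0$ with the following property. For $\delta\le\delta_0$ and large $N$, conditionally on the past at the start of the window,
$$\mathbb P\big(U_s(\tilde q_n)>c+3\varepsilon\text{ for some }n\in[\tau_j+L,\ \tau_j+T_N]\big)\le e^{-N\varepsilon/2}.\tag{7}$$

Otherwise there are violations along a sequence with $L,N\to\infty$, $\delta\to0$, and initial stopped measures converging to some $s$. Sampled along any residue class modulo $r$, these copies form an $I_s$-family. Apply Lemma A.3 at level $c+\varepsilon>c_0$ and sum over the polynomially many lattice points. The probability in (7) is then at most $e^{-N\varepsilon+o(N)}$, a contradiction.

Fix $L\ge1$ and a sufficiently small $\delta$. Let $n^*$ be the last date with $\alpha_n\ge\varepsilon$. Call a date *tracked* if it is among the first $L$ dates of a window. There are at most $L(1+1/\delta)$ tracked dates. By (7) and uniform continuity of $U$, with probability tending to one,
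$$U_{s_n}(q_n)\le c+4\varepsilon\quad\text{at all untracked dates }n\le n^*.\tag{8}$$

**Small errors.** In the asynchronous class, put $p_n=h_n/a_n$, with $0/0=0$. In the synchronous class, let $p_n$ be the announced probability. The sums
$$\sum_{k<n}(h_k-p_ka_k),\qquad\sum_{k<n}\langle h_k-p_ka_k,\Phi(\cdot,\mu_k)\rangle\tag{9}$$
vanish in the first case. In the second, they are martingales with total variance $O(1/N)$, because $\mathbb E\sum_k|p_ka_k|=1$.

Whether date $n$ is tracked is known before the move from $n-1$ to $n$. Hence the errors
$$\|a_n-(a_{n-1}-h_{n-1})P^{\mu_{n-1}}\|\quad\text{at tracked dates }n\ge1\tag{10}$$
have total expected square $O(1/N)$.

By Doob's inequality, for each $\eta>0$ the following event has probability tending to one: (8) holds, and all the quantities in (9) and (10), as well as $\|a_0-\mu_0\|$, have size at most $\eta$. Fix an outcome in this event.

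**An exact plan.** We build a plan $(a'_n,s'_n)$ for $n\le n^*$.

- At a tracked date, take the step $p'_n=p_n$.
- At an untracked date, jump to $q_n$ and take the step $p'_n=\min(1,\alpha_n/\alpha'_n)\,p_n$.

After $n^*$, stop all the remaining mass. The plan is synchronous if the policy is.

Put $e_n=\|a'_n-a_n\|$ and $d_n=\eta+\sum_{k<n}\|p'_ka'_k-p_ka_k\|$. Then $\|s'_n-s_n\|\le d_n$. At an untracked date,
$$e_n\le d_n,\qquad d_{n+1}\le d_n\big(1+|p_na_n|/\varepsilon\big).$$
At a tracked date, $d_{n+1}\le d_n+e_n$. Moreover $e_0\le\eta$, and for tracked $n\ge1$,
$$e_n\le e_{n-1}+d_n+3\eta+\omega_P(e_{n-1}+d_{n-1}),$$
where $\omega_P$ is a modulus of continuity of $P$.

The number of tracked dates is bounded independently of $N$, and $\sum_n|p_na_n|\le1+\eta$. Thus all the $e_n$ and $d_n$ tend to zero with $\eta$, uniformly in $N$ and the outcome. For small $\eta$, the running mass $\alpha'_n$ stays positive up to $n^*$, and (8) makes every jump admissible at level $c+5\varepsilon$.

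Less than $\varepsilon$ of the original population remains after $n^*$. Its realized cost is therefore at least $W_{c+5\varepsilon}$, up to an error that vanishes as $\eta\to0$ and then $\varepsilon\to0$. Taking expectations proves the lower bound.

For $c=\infty$, condition (8) is automatic, and the same construction applies with any $L$ and $\delta$. Finally, a monotone function has countably many discontinuities. ∎

## Appendix C. Proof of Theorem 3.2

**Part 1.** Let $z_s$ be the fixed point of $f_s$. It is Lipschitz in $s$, and its entries are at least $\kappa^r$. A path of small $I_s$-cost makes a small error at each step. Contraction then gives $\mathcal R_s=\{z_s\}$ and shows that $U_s=Q_s(z_s,\cdot)$ vanishes only at $z_s$. Hence $c_0=0$.

Fix $\varepsilon>0$ and a plan at a small level $c$. Index its steps by $n$, and let $n^*$ be the last one with $\alpha_n\ge\varepsilon$. Up to that step, every jump lands within $\eta$ of $z_s$, where $\eta\to0$ as $c\to0$.

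Let $b_n=\langle q_n,p_n\rangle$ be the fraction stopped. Then $\sum_{n\le n^*}b_n\le1+\log(1/\varepsilon)$. Follow the mass from step $n-r$, or from the last jump if that is later. For small $\eta$ and $n\ge r$, this gives
$$\min_xq_n(x)\ge\kappa^{2r}/2-(b_{n-r}+\dots+b_{n-1}).$$
Therefore $\|p_n\|_\infty\le C(b_{n-r}+\dots+b_n)$, and $\sum_{n\le n^*}\|p_n\|_\infty\le C_\varepsilon$.

Build a plan without jumps that uses the same $p_n$. Replace each jump by enough steps with $p=0$ to come within $\eta$ of the current fixed point. Let $e_n$ be the distance between the two running laws in the contracting norm, and let $\sigma_n=\|s_n-s'_n\|$.

A step sends $q$ to
$$f_s(q)+\frac{q(\langle q,p\rangle-p)}{1-\langle q,p\rangle}\,P^{s+\alpha q}.$$
Before $n^*$, the denominator is at least $\varepsilon/2$ for both plans while $e_n$ is small. Thus, across a step,
$$\sigma_{n+1}\le\sigma_n+C\|p_n\|_\infty(e_n+\sigma_n),\qquad e_{n+1}\le\lambda e_n+C\sigma_n+C_\varepsilon\|p_n\|_\infty(e_n+\sigma_n).$$
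After a jump, $e\le C(\eta+\sigma)$.

Choose $M\ge2C/(1-\lambda)$. The quantity $\max(e_n,M\sigma_n,M\eta)$ does not increase at jumps. At a step it grows by a factor at most $1+C_\varepsilon\|p_n\|_\infty$. It therefore stays below $C_\varepsilon\eta$.

Stop all remaining mass after $n^*$. The difference of costs vanishes, uniformly over plans, as $c\to0$ and then $\varepsilon\to0$. Hence $W_{0+}=W_0$.

**Part 2.** A primitive matrix has spectral radius below one on zero-sum vectors, so it contracts some norm there. Part 1 applies. The frozen stationary law is multinomial, which gives $U_s(q)=\alpha H(q|\pi)$.

Take a plan at level $c>0$ and let $t\in(0,1)$.

In the synchronous class, keep its steps and replace each jump target $y$ by $(1-t)y+t\pi$. All running laws change by at most $2t$.

In the asynchronous class, stop $(1-t)h$ wherever the plan stops $h$. Replace each target running measure $a$ by $(1-t)a+t\pi$, and stop the remaining mass at the end. Linearity preserves $a'\ge(1-t)a$, so these steps are feasible.

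In both cases, joint convexity of relative entropy makes the new jumps admissible at level $(1-t)c$. The cost changes by an amount that vanishes with $t$, uniformly over plans. Together with part 1, this shows that $W$ is continuous on $[0,\infty]$. The last assertion follows from Theorem 3.1, whose proof applies along any subsequence on which $(\log T)/N$ converges in $[0,\infty]$. ∎

## Appendix D. Proof of Theorem 4.2

### D.1 Return exponents

Let $\mathsf K_N$ be the kernel of the frozen chain, put $\theta=e^{-cN}$, and define
$$G^c_N(q)=\sum_{k\ge0}(1-\theta)^k\mathsf K_N^k(q,q).$$
The kernel $(1-\theta)\mathsf K_N(y,\cdot)+\theta\mathsf K_N(q,\cdot)$ has stationary law
$$m'=\theta\sum_{k\ge0}(1-\theta)^k\mathsf K_N^{k+1}(q,\cdot).$$
Hence $G^c_N(q)=1+(1-\theta)m'(q)/\theta$.

Whenever $(q_N,s_N,c_N)\to(q,s,c)$ with $c>0$ and $|s|<1$, these kernels form an $I'$-family. Paths of $I'$-cost below $c$ have the same $I_s$-cost. So $I'$ and $I_s$ have the same zero set and the same classes. Lemma A.2 gives
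$$N^{-1}\log G^{c_N}_N(q_N)\to\Gamma_s^c(q).\tag{11}$$
In particular, $\Gamma$ is jointly continuous. This includes $c=0$, because $0\le\Gamma^c\le c$.

### D.2 Steering by stopping

Write $\nu\rightsquigarrow\nu'$ if finite sequences of steps from $\nu$ end arbitrarily close to $\nu'$. This relation is transitive, since a step with fixed $p$ is continuous.

**Lemma D.1.** *If $Q_s(q,y)=0$, then $(\alpha q,s)\rightsquigarrow(\alpha y,s)$.*

*Proof.* First let $z$ be a fixed point, and let $(y_k)_{k\le0}$ be a backward orbit converging to it. We show that $(\alpha z,s)\rightsquigarrow(\alpha y_0,s)$.

Put $\bar\mu=s+\alpha z$ and $\mu^k=s+\alpha y_k$. The invariant law $\pi^\mu$ of $P^\mu$ is Lipschitz in $\mu$ and has entries at least $\kappa$. The map $h\mapsto h(\mathrm{Id}-P^{\bar\mu})$ is onto the zero-sum vectors and annihilates $\pi^{\bar\mu}$. So there is $h\ge0$ with
$$h(\mathrm{Id}-P^{\bar\mu})=\mu^{-n}-\bar\mu,\qquad |h|\le C\|\mu^{-n}-\bar\mu\|.$$
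By (4), stopping $h$ moves the total distribution to $\mu^{-n}$.

For $k=-n,\dots,-1$, raise the stopped measure to $s+\lambda_k\pi^{\mu^k}$, where
$$\lambda_{-n}=|h|/\kappa,\qquad\lambda_{k+1}=\lambda_k\max_x\frac{\pi^{\mu^k}(x)}{\pi^{\mu^{k+1}}(x)}.$$
These stopped measures are nondecreasing. By (4), the total distribution follows $\mu^k$ exactly. Moreover,
$$\max_k\lambda_k\le C\|\mu^{-n}-\bar\mu\|\exp\Big(C\sum_{k\le0}\|y_k-y_{k-1}\|\Big)\longrightarrow0 .$$
Since $z$ and all the $y_k$ have entries at least $\kappa$, the steps are feasible for large $n$. This proves the claim.

Now let $S=\{y':(\alpha q,s)\rightsquigarrow(\alpha y',s)\}$. It is closed and contains $q$ and its forward orbit. Suppose $y\notin S$. Choose an open $O\supset S$ whose closure contains neither $y$ nor any point of $\mathcal R_s\setminus S$.

Take paths from $q$ to $y$ with cost tending to zero, and consider their first exits from $O$. The exit times tend to infinity, because the paths follow the orbit of $q$ over bounded times. A subsequential limit gives a point $y_0\notin O$ whose predecessors form an infinite backward orbit in $\bar O$.

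The accumulation points of this orbit are among finitely many fixed points. Its increments therefore tend to zero, and it converges to one of them, which lies in $S$. The claim and transitivity give $y_0\in S$, a contradiction. ∎

### D.3 Upper bound

Let $u(\nu)$ be the infimum of the numbers $v$ with the following property. There are $K$, times $t_N=o(T_N)$ and a neighborhood of $\nu$ such that $V^K_{N,t_N}\le v$ from every $N$-agent state in that neighborhood, for large $N$.

The function $u$ is upper semicontinuous, and $u(0,s)=g(s)$. By the law of large numbers, every step $\nu\to\nu'$ satisfies $u(\nu)\le\text{cost}+u(\nu')$. To obtain $u(\mu_0,0)\le\widetilde W_c$, it remains to show that (3) implies
$$u(\alpha q,s)\le u(\alpha y,s).\tag{12}$$
Abbreviate $Q=Q_s$ and $\Gamma=\Gamma_s^c(q)$.

*Case 1: $Q(q,y)=0$.* The steps in Lemma D.1 stop a vanishing mass, so their cost vanishes. Upper semicontinuity gives (12).

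*Case 2: $Q(q,y)<\Gamma$.* By (11), there are $c'\in(0,c)$ and $\varepsilon>0$ such that $G_N^{c'}(q')\ge e^{N(Q(q,y)+3\varepsilon)}$ at all lattice states $(q',s')$ near $(q,s)$.

The number of visits to $q'$ before an independent geometric time of mean $e^{c'N}$ is geometric with mean $G_N^{c'}(q')$. Fix $c''\in(c',c)$. With probability tending to one, there are at least $e^{N(Q(q,y)+2\varepsilon)}$ visits by time $e^{c''N}$.

After shrinking the neighborhood, (F2) gives each visit probability at least $e^{-N(Q(q,y)+\varepsilon)}$ of leading to a nearest lattice point to $y$ within $L$ steps. Apply the strong Markov property at visits spaced at least $L$ apart. The point is reached with probability tending to one, without stopping anyone. This proves (12).

*Case 3: $Q(q,y)=\Gamma>0$.* For small $\eta>0$, take a path from $q$ to $y$ of cost below $\Gamma+\eta^2$. Let $y_1\to y_2$ be its first step after which the accumulated cost exceeds $\Gamma-\eta$. Put $y_\eta=(1-\eta)y_2+\eta f_s(y_1)$.

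Since $r=1$, the function $I_s(y_1,\cdot)$ is convex. It vanishes at $f_s(y_1)$, so
$$Q(q,y_\eta)\le\eta(\Gamma-\eta)+(1-\eta)(\Gamma+\eta^2)<\Gamma .$$
The remainder of the path costs less than $\eta+\eta^2$. Thus any limit point $\bar y$ of $y_\eta$ satisfies $\bar y=y$ or $Q(\bar y,y)=0$. Case 2, upper semicontinuity and Case 1 give
$$u(\alpha q,s)\le u(\alpha\bar y,s)\le u(\alpha y,s).$$

We conclude that $\lim_K\limsup_NV^K_{N,T_N}\le\widetilde W_c$.

As a function of the initial state, $W_0$ is an infimum of continuous functions and satisfies the step inequality. Case 1 therefore applies to it as well. This gives $W_0\le\widetilde W_0$, and the reverse inequality is immediate.

### D.4 Lower bound

Let $(q_N,s_N)\to(q,s)$ with $|s|<1$. Let $S$ be the smallest set that contains $q$ and $\{Q_s(q,\cdot)=0\}$, and that contains $\{Q_s(z,\cdot)\le\Gamma_s^c(z)\}$ for every $z\in S\cap\mathcal R_s$. Since $\mathcal R_s$ is finite, $S$ is compact. Each of its points is reached from $q$ by finitely many moves (3).

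We claim that the frozen chain stays in any open $O\supset S$ until $T_N$, with probability tending to one. We may assume that $\bar O\cap\mathcal R_s\subset S$. For each $z\in S\cap\mathcal R_s$,
$$\inf_{y\notin O}Q_s(z,y)>\Gamma^c_s(z).\tag{13}$$
Choose $\varepsilon$ below a third of the smallest gap in (13). Take a small neighborhood $O'$ of $\mathcal R_s$, and take $L$ from (F3) for $O'$ and some $B>c$.

An exit in the first $L$ steps has vanishing probability, by the law of large numbers. So does an exit preceded by $L$ states outside $O'$, by (F3). Any other first exit occurs within $L$ steps of a visit to a lattice point $q'$ near some $z\in S\cap\mathcal R_s$.

For $c'>c$ close to $c$, the expected number of visits to $q'$ by time $T_N$ is at most
$$2G_N^{c'}(q')\le e^{N(\Gamma_s^c(z)+\varepsilon)}.$$
By (F1), each visit produces such an exit with probability at most $\exp(-N(\inf_{y\notin O}Q_s(z,y)-\varepsilon))$. Summing over $q'$ and using (13) proves the claim.

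Now regard the values as functions of the initial state. We prove by induction on $K$ that
$$\nu_N\to\nu\quad\Longrightarrow\quad\liminf_NV^K_{N,T_N}(\nu_N)\ge\widetilde W_c(\nu).\tag{14}$$
This is immediate if $\nu$ has no running mass. Otherwise the value for $K=0$ is infinite.

For the induction step, take almost optimal policies. Record the running law at the first stopping date, the measure stopped, and the next state. Along a subsequence, this triple converges in law. By the claim, the limiting running law lies in $S$. By the law of large numbers, the limiting next state $\nu'$ is obtained from it by a step.

Values are nonincreasing in the horizon, so the continuation cost is at least $V^{K-1}_{N,T_N}$ at the next state. Skorokhod's representation, Fatou's lemma and the induction hypothesis bound the limit inferior in (14) below by
$$\mathbb E\big[\text{cost of the step}+\widetilde W_c(\nu')\big]\ge\widetilde W_c(\nu).$$
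This proves (14). The initial state converges in probability to $(\mu_0,0)$, and the theorem follows. ∎

## Appendix E. Computations for the examples

By Theorem 3.2, it suffices in each case to compute $W_c$.

**Proof of Proposition 5.1.** In the asynchronous class, wait until $q\ge\pi/2$ and then stop $t(\rho-s)$, where $t=\min_x\pi(x)/2$. This is feasible because $\rho-s\ge0$ has mass $\alpha$. Repeating it sends $s$ to $\rho$, so $W_0=0$.

In a synchronous plan, a step replaces $q$ by $qP$, which does not increase $H(q|\pi)$. Hence $\alpha H(q|\pi)\le c$ throughout. A step reducing the running mass from $\alpha$ to $\alpha'$ stops $(\alpha-\alpha')q$, and $\beta H(q|\pi)\le c$ for all $\beta\in[\alpha',\alpha]$. The final law therefore lies in $D_c$.

Conversely, let $c>0$ and take a profile $(q_\alpha)$ as in the definition of $D_c$. Stop the population in $k$ equal batches. At running mass $i/k<1$, first jump to $(1-1/k)\bar q_i+\pi/k$, where $\bar q_i$ is the average of the profile over $[i/k,(i+1)/k]$. Convexity of $H$ makes this jump admissible. The final law is within $O(1/k)$ of $\int_0^1q_\alpha\,d\alpha$. For $c=0$ we have $D_0=\{\pi\}$, which is attained by stopping at once.

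For the last assertion, put $\|v\|_\pi^2=\sum_xv(x)^2/\pi(x)$ and $C_u=\{q:H(q|\pi)\le u\}$. The sets $(C_u-\pi)/\sqrt{2u}$ are uniformly bounded, by Pinsker's inequality. As $u\to0$, they converge to the unit ball of $\|\cdot\|_\pi$ in the zero-sum subspace.

The support function of $D_c$ is the integral of those of $C_{c/\alpha}$. By dominated convergence, the convex sets $(D_c-\pi)/\sqrt{2c}$ converge to the ball of radius $\int_0^1\alpha^{-1/2}d\alpha=2$. Consequently,
$$c^*(\rho)\sim\tfrac18\|\rho-\pi\|_\pi^2\sim\tfrac14H(\rho|\pi).\qquad∎$$

**Proof of (1).** A step from running mass $\alpha$ to $\alpha'$ costs at least
$$(\alpha-\alpha')\,\alpha\,\ell(c/\alpha)\ge\int_{\alpha'}^\alpha\beta\,\ell(c/\beta)\,d\beta,$$
because the integrand is nondecreasing. Plans that jump almost to the minimizing law and stop small batches of tails approach this bound.

**Proof of (5).** Mass stopped from the initial law costs $13/4$ per unit. Every other step has $\alpha H(q|\pi)\le c$, so it costs at least $\ell(c/\alpha)$ per unit. This quantity is nondecreasing in $\alpha$, which gives the lower bound. To approach it, first stop the mass corresponding to $\{\alpha:\ell(c/\alpha)>13/4\}$, and then use small batches as above.
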